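\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,a4wide}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Tilting Trees and the Exponent of Interaction Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Random Intersection Trees} find a pattern present in a fraction $\theta$ of a class, among $p$ binary variables of frequency at most $\nu$, in time about $p^{\tau}$, where $\tau=\log\theta/\log\nu$. This exponent grows without bound as the pattern becomes rarer. We determine the order of search that is needed when the noise variables are independent among the observations carrying the pattern, and all other observations are arbitrary. Let $k$ be the least integer such that $r+1$ Bernoulli$(\nu)$ variables that are $k$-wise independent cannot all equal one with probability $\theta$ or more. Then finding all but $r$ variables of a pattern of unrestricted length takes $\Theta(p^k)$ statistical queries. With direct access to the data, $O(\log p)$ observations and time $O(p^{0.8k+0.21})$ suffice. For every fixed $\theta$, however small, all but a bounded number of the variables are found in time $O(p^{1.59})$, and under a redundancy condition the pattern is found exactly. The time remains subquadratic for any noise whose covariance has bounded eigenvalues, and for continuous predictors. With no restriction on the dependence of the noise, the exponent $\tau$ cannot be improved in general.
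\end{abstract}

\section{Introduction}

Suppose we observe pairs $(Y_i,X_i)$, $i=1,\ldots,n$, where $Y_i\in\{0,1\}$ is a label and $X_i\subseteq\{1,\ldots,p\}$ lists the binary predictors that are active. For a distribution $R$ of $X$ and a set $B$ of variables, write $R[B]=R(B\subseteq X)$, and $R[j]$ for $R[\{j\}]$. Let $P$ and $P_0$ be the empirical distributions in classes 1 and 0. \citet{SM} posed the problem of finding the patterns $S$ with
\begin{equation}\label{eq:goal}
P[S]\ge\theta\qquad\text{and}\qquad P_0[S]\le\theta_0,
\end{equation}
without relying on marginal effects. Like them, we measure a method by the exponent of $p$ in its running time, with the thresholds held fixed.

Their algorithm, \emph{Random Intersection Trees}, intersects randomly chosen class~1 observations. Suppose that every variable has frequency at most $\nu$ in class~1, and that the variables outside $S$ keep their frequencies when we condition on $S\subseteq X$. They show that $S$ is then found in time $o(p^\kappa)$ for every
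\[
\kappa>\tau:=\log\theta/\log\nu .
\]
This bound does not depend on the length of $S$, and it places almost no restriction on the observations that do not contain $S$. The method has since become part of iterative random forests \citep{Basu}, and related ideas give a subquadratic search for pairwise interactions \citep{xyz}. Its weakness is rare patterns. For $\nu=1/2$ and $\theta=0.01$ the exponent is already $6.64$. We ask how much of this cost is necessary.

Three other lines of work bear on the question. Without any assumptions, \eqref{eq:goal} is closely related to agnostic learning of conjunctions, for which the fastest methods we know of take time $2^{\tilde O(p^{1/3})}$ \citep{DKR,CPS}.

At the other extreme, one dependent $k$-tuple in otherwise independent data can be found in time about $p^{\omega k/3}$, where $\omega$ is the exponent of matrix multiplication \citep{Valiant,KKK,Alman}. This does not find $S$ when the rest of class~1 has structure of its own. Those observations can create of order $p^k$ dependent $k$-tuples that are unrelated to $S$, and they can cancel the low-order dependence that $S$ produces.

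The closest work is on list-decodable estimation, where one seeks the mean of a subpopulation of weight $\theta$ and the remaining data are arbitrary. Bounded covariance allows a dimension-free error in polynomial time \citep{CSV}. Under stronger moment assumptions, time $p^{O(k)}$ gives an error of order $\theta^{-O(1/k)}$ \citep{DKS,KSS}, and \citet{DKS} prove a statistical query lower bound of the same shape for Gaussian data. Sparse versions need only polylogarithmically many observations \citep{DKKPP,ZS}. These results already give approximate recovery of long patterns in polynomial time. However, they leave constants undetermined in both the exponent and the error, and they take at least quadratic time. \citet{Pensia} obtained subquadratic time for sparse means when only a small fraction of the data is corrupted.

Here we find the exact trade-off between the exponent and the number of variables missed. Let
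\[
M_k(t)=\max\ \mathbb{P}(Z_1=\cdots=Z_t=1),
\]
where the maximum is over Bernoulli$(\nu)$ variables $Z_1,\ldots,Z_t$ of which any $k$ or fewer are independent. We set $M_k(0)=M_0(t)=1$. If $M_k(t)\ge\theta$, then $t$ variables can form a pattern of prevalence $\theta$ and yet look like noise to every statistic of order $k$. Our main result is that this is the only obstacle. Whatever the rest of class~1 looks like, a bounded number of searches of order $k$ finds all but
\begin{equation}\label{eq:rk}
r_k=\sup\{t: M_k(t)\ge\theta\}
\end{equation}
of the variables of $S$. Since $r_2$ is finite for every $\theta>0$, rarity need not affect the exponent at all.

Section~\ref{sec:method} describes the method, which we call \emph{Tilting Trees}. Section~\ref{sec:complexity} gives its complexity, conditions for exact recovery and a matching lower bound. Section~\ref{sec:dependent} treats dependent noise and continuous predictors. Section~\ref{sec:examples} evaluates the bounds in examples, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the appendix.

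\section{Tilting Trees}\label{sec:method}

We say that a distribution $Q$ \emph{carries} $S$ with weight $\theta_S$ if $Q[S]=1$ and
\[
P=\theta_SQ+(1-\theta_S)Q'
\]
for some distribution $Q'$. The main example is $Q=P(\,\cdot\mid S\subseteq X)$ with $\theta_S=P[S]$. Nothing will be assumed about $Q'$. The variables outside $S$ are the \emph{noise variables}. We measure dependence by
\[
d_R(B)=R[B]-\prod_{j\in B}R[j].
\]

Each node of our trees holds a reweighting $R$ of the class~1 observations. We do not know $Q$, but we will assume that under $Q$ the variables are independent, with frequencies equal to 1 or at most $\nu$. Suppose a small set $B$ of variables violates this under $R$. Then $R$ and $Q$ disagree about the prevalence of $B$ or of one of its elements. There are only a few possibilities for the set $A$ on which they disagree and for the sign $\sigma$ of the disagreement, so we can try them all. For each we form the \emph{tilt}
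\begin{equation}\label{eq:tilt}
R_{A,\sigma}(x)\ \propto\ R(x)\exp\big(\sigma\lambda\ind_{\{A\subseteq x\}}\big).
\end{equation}
The correct tilt moves $R$ closer to $Q$ in relative entropy, and this can happen only a bounded number of times. This is the usual potential argument for multiplicative weights; see \citet{TTV} and \citet{HR} for related uses. The point here is that \emph{any} violating set gives progress, whether or not it has anything to do with $S$. We therefore never have to choose among the many violations that $Q'$ can create.

To be precise, fix an order $k$ and constants $0<\eta\le(1-\nu)/4$ and $0<\zeta\le\eta/4$. A \emph{witness} for $R$ is either
\begin{itemize}
\item a singleton $\{j\}$ with $\nu+\zeta\le R[j]\le1-\zeta$, or
\item a set $B$ with $2\le|B|\le k$, $|d_R(B)|\ge\zeta$ and $R[j]\le1-\zeta$ for all $j\in B$.
\end{itemize}
A set $C'$ \emph{settles} $R$ if
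\begin{itemize}
\item $R[j]\ge1-\eta$ for $j\in C'$, and $R[j]\le\nu+\eta$ for $j\notin C'$; and
\item $|d_R(B)|\le\eta$ for every $B$ disjoint from $C'$ with $|B|\le k$.
\end{itemize}
A \emph{search} of $R$ returns a witness or a set that settles $R$. One of the two always exists. The gap between $\zeta$ and $\eta$ lets us search without examining every $k$-tuple.

\begin{algorithm}[ht]
\caption{Tilting Trees}\label{alg}
\begin{algorithmic}
\STATE Set $\mathcal L_0=\{\emptyset\}$.
\FOR{round $m=1$ \TO $m_{\max}$}
\STATE Set $\mathcal L_m=\emptyset$.
\FOR{each $C\in\mathcal L_{m-1}$ with $P[C]\ge\theta$}
\STATE Start a tree whose root holds $P(\,\cdot\mid C\subseteq X)$.
\FOR{each node of depth less than $D$, holding $R$ say}
\STATE Search $R$. If a settling set is returned, add it to $\mathcal L_m$.
\STATE If a witness $B$ is returned, give the node a child $R_{A,\sigma}$ for each $\sigma=\pm1$ and each $A\in\{B\}\cup\{\{j\}:j\in B\}$.
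\ENDFOR
\ENDFOR
\ENDFOR
\RETURN $\mathcal L=\bigcup_m\mathcal L_m$.
\end{algorithmic}
\end{algorithm}

The constants $\eta,\zeta,\lambda,D$ and $m_{\max}$ in Algorithm~\ref{alg} are specified in the appendix. None depends on $p$ or on the length of the pattern, so neither does the number of nodes.

\section{Computational complexity}\label{sec:complexity}

Our guarantee rests on three conditions on a pattern $S$ and a distribution $Q$ that carries it. The tolerance $\xi>0$ allows for sampling error.
\begin{itemize}
\item[(A1)] \textbf{Prevalence.} $\theta_S\ge\theta$.
\item[(A2)] \textbf{Sparsity.} $Q[j]\le\nu+\xi$ for all $j\notin S$.
\item[(A3)] \textbf{Independence of the noise.} $|d_Q(B)|\le\xi$ for all $B\subseteq S^c$ with $|B|\le k$.
\end{itemize}
The first two are essentially those of \citet{SM}. The third is additional, and we relax it in Section~\ref{sec:dependent}. The frequencies $Q[j]$ are unknown and may be unequal.

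We count arithmetic operations at unit cost. Put
\[
\omega_k=\tfrac{2\omega}{3}\lfloor k/2\rfloor+(k\bmod 2).
\]
As $\omega<2.372$ \citep{ADVXXZ}, we have $\omega_2<1.582$ and $\omega_k\le0.791(k-1)+1$.

\begin{thm}\label{thm:main}
Fix $k\ge1$ and $\theta,\nu,\epsilon\in(0,1)$. There are $\xi>0$ and $L<\infty$, depending only on these four numbers, such that Algorithm~\ref{alg} runs in time $O(np^{\omega_k+\epsilon})$, returns at most $L$ sets, and has the following property with probability $1-O(1/p)$. For every $S$ carried by a distribution satisfying (A1)--(A3), some returned set $C\subseteq S$ satisfies
\begin{equation}\label{eq:main}
M_k(|S\setminus C|)\ \ge\ \frac{\theta_S}{P[C]}-\epsilon .
\end{equation}
\end{thm}

In the main example, $\theta_S/P[C]$ is the prevalence of the missing variables given those that were found. The theorem says that $k$-wise independent variables could have achieved this prevalence, up to $\epsilon$.

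\begin{cor}\label{cor:miss}
If $r_k<\infty$ and $\epsilon<\theta-M_k(r_k+1)$, the set in Theorem~\ref{thm:main} satisfies $|S\setminus C|\le r_k$.
\end{cor}

Suppose the observations are sampled independently from a population satisfying (A1)--(A3) with $\xi=0$. By Hoeffding's inequality and a union bound over the sets $B$, a class~1 sample of size $O(\log p)$ satisfies them with high probability, for the required $\xi$ and a slightly smaller $\theta$. A small enough decrease in $\theta$ leaves $r_k$ unchanged. Thus the factor $n$ does not affect the exponent.

\paragraph{The influence of prevalence.}
\citet{BGP} proved that $M_k(t)=\nu M_{k-1}(t-1)$ for odd $k$, and that for even $k$
\begin{equation}\label{eq:BGP}
M_k(t)\le\bigg\{\sum_{i=0}^{k/2}\binom ti\Big(\frac{1-\nu}{\nu}\Big)^i\bigg\}^{-1}.
\end{equation}
\citet{PYY} showed that $M_k(t)$ is of exact order $t^{-\lfloor k/2\rfloor}$ for fixed $k$ and $\nu$. Hence, for $k\ge2$, $r_k$ is of order $\theta^{-1/\lfloor k/2\rfloor}$ as $\theta\to0$. In particular, time $O(np^{1.59})$ suffices to find all but
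\[
r_2\le\frac{\nu(1-\theta)}{(1-\nu)\theta}
\]
of the variables of $S$, and for this the noise need only be pairwise independent.

\paragraph{Exact recovery.}
Some further condition is needed to find all of $S$ with a short list. In independent Bernoulli$(\nu)$ data, for instance, every set of at most $\tau$ variables satisfies (A1)--(A3).

\begin{cor}\label{cor:exact}
In the setting of Corollary~\ref{cor:miss}, suppose that for some $\gamma>\epsilon$,
\begin{equation}\label{eq:exact}
\frac{\theta_S}{P[C]}\ge M_k(|S\setminus C|)+\gamma\qquad\text{for all }C\subset S\text{ with }1\le|S\setminus C|\le r_k .
\end{equation}
Then $S$ itself is among the sets returned.
\end{cor}

Two cases with $\theta_S=P[S]$ are worth singling out. First, since $M_k(t)\le\nu$ for $t\ge1$, condition \eqref{eq:exact} holds if deleting any $r_k$ or fewer variables from $S$ raises its prevalence by a factor of at most $1/(\nu+\gamma)$. Patterns with this redundancy for $k=2$ are found exactly in time $O(np^{1.59})$, whatever the value of $\tau$.

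Second, take $k=\lfloor\tau\rfloor+1$. Then $r_k=\lfloor\tau\rfloor$, and \eqref{eq:exact} reads $P[S]/P[C]\ge\nu^{|S\setminus C|}+\gamma$. This asks only that each small part of $S$, given the rest, be more prevalent than a set of noise variables of frequency $\nu$. Every such pattern, short or long, is found exactly with exponent at most $0.791\tau+1+\epsilon$.

As the list has bounded size, the class~0 condition in \eqref{eq:goal} can be checked directly on each member.

\paragraph{Optimality.}
A \emph{statistical query} algorithm \citep{Kearns} sees the data only through averages. It chooses a class and a function of $X$ with values in $[-1,1]$, and is told the expectation up to an adversarial error of at most $\alpha$, the tolerance. The functions may be chosen adaptively and may depend on all $p$ variables. Here $P$ and $P_0$ denote population distributions.

\begin{thm}\label{thm:sq}
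Fix $\theta,\nu\in(0,1)$ and an integer $r\ge0$ with $\nu^{r+1}<\theta$, and let
\[
k=\min\{k'\ge1: M_{k'}(r+1)<\theta\}.
\]
Consider the task of returning a list that contains a subset of $S$ missing at most $r$ variables.
\begin{itemize}
\item[(a)] Under (A1)--(A3), the task can be solved with $O(p^k)$ queries of constant tolerance and a list of bounded size.
\item[(b)] Let $t=r+1$. Any randomised algorithm that makes $q$ queries of tolerance $\alpha$ and returns $L$ sets succeeds with probability at most
\[
\frac{q}{\alpha^2\min(\nu,1-\nu)^{t}}\Big(\frac tp\Big)^{k}+\frac{Lt}{p}
\]
on some instance with $P[S]\ge\theta$. In this instance, all variables in class~0, and all noise variables in class~1, are Bernoulli$(\nu)$ and independent of everything else.
\end{itemize}
\end{thm}

The query complexity is therefore $\Theta(p^k)$ for every such $\theta$, $\nu$ and $r$. The bound $r_k$ is exact: when it is positive and finite, missing one variable fewer requires at least of order $p^{k+1}$ queries. Since (a) allows arbitrary $Q'$ while (b) uses pure noise outside $S$, adversarial behaviour of the noise variables in the rest of the class does not raise the exponent.

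\section{Dependent noise and continuous predictors}\label{sec:dependent}

Condition (A3) cannot simply be dropped, even for long patterns and approximate recovery.

\begin{prop}\label{prop}
Let $\tau\ge1$ and $b>r\ge0$ be integers. For infinitely many $p$ there is a dataset in which every variable has frequency $1/2$, with at least $\{p/(b2^\tau)\}^\tau$ patterns of prevalence $2^{-\tau}$ and length $b(2^\tau-1)$. Conditioning on any one of them leaves the frequencies of all other variables unchanged. No set is obtained from two of them by deleting at most $r$ variables.
\end{prop}

Under the assumptions of \citet{SM} alone, a list of size of order $p^\tau$ can thus be necessary. We now show that a weak restriction on the noise removes this obstacle.

\paragraph{Weak dependence.}
We replace (A3) by the following condition, in which the correlated pairs are unknown.
\begin{itemize}
\item[(A3$'$)] Each $j\notin S$ has $|d_Q(\{j,l\})|>\xi$ for at most $\Delta$ other variables $l\notin S$.
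\end{itemize}
One correlated pair is no longer evidence against $R$, but $\Delta+1$ correlated pairs with a common variable are. We search for such a star and branch on all of its pairs.

\begin{thm}\label{thm:weak}
Fix $\theta,\nu\in(0,1)$. There is $\xi>0$ such that the following holds for every fixed integer $\Delta\ge0$. In time $O(np^{5/3}\log p)$ one can compute a list of bounded size which, with probability $1-O(1/p)$, contains for every $S$ satisfying (A1), (A2) and (A3$'$) a subset $C\subseteq S$ with $|S\setminus C|\le(\Delta+1)r_2$.
\end{thm}

Suppose the covariance matrix of the noise under $Q$ has eigenvalues at most $\Lambda$. Its rows then have Euclidean norm at most $\Lambda$, so (A3$'$) holds with $\Delta=\lfloor\Lambda^2/\xi^2\rfloor$. This is not circular, because $\xi$ does not depend on $\Delta$.

The bound $(\Delta+1)r_2$ is again exact. Take the instance of Theorem~\ref{thm:sq}(b) built from $r_2$ pairwise independent variables, and replace every variable by $\Delta+1$ copies. No variable of this pattern can be found with $o(p^3)$ queries of constant tolerance and a bounded list.

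\paragraph{Continuous predictors and inexact patterns.}
The same search applies when $X\in[0,1]^p$ and the subpopulation differs from the rest only through its means.

\begin{thm}\label{thm:cont}
Fix $\theta,\gamma\in(0,1)$. There are $\xi>0$ and $t<\infty$ such that the following holds for every fixed integer $\Delta\ge0$. Given the empirical distribution $P$ of $n$ points in $[0,1]^p$, one can compute in time $O(np^{5/3}\log p)$ a bounded list of vectors which has the following property with probability $1-O(1/p)$. Let $Q$ be any distribution with $P\ge\theta Q$ under which each variable has absolute covariance above $\xi$ with at most $\Delta$ others. Then some vector in the list is within $\gamma$ of the mean of $Q$ in all but $2t(\Delta+1)$ coordinates.
\end{thm}

To our knowledge this is the first subquadratic algorithm for list-decodable mean estimation with a dimension-free guarantee of this kind.

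\paragraph{Screening against class 0.}
The noise may have arbitrary dependence if it behaves under $Q$ as it does in class~0. Class~0 then tells us which way to tilt, so no branching is needed and all the constants become polynomial.

\begin{thm}\label{thm:screen}
Fix $k\ge1$ and $\nu,\epsilon\in(0,1)$. Let $s$, $r$, $\theta$ and $\gamma\in(0,1)$ satisfy $(1+\gamma)M_k(r+1)<\theta$. There is a number $W$, polynomial in $s$, $r$, $1/\gamma$ and $\log(1/\theta)$, and an algorithm that returns a single set $J$ of at most $W$ variables in time $O(Wnp^{\omega_k+\epsilon})$, with the following property. With probability $1-O(1/p)$, we have $|S\setminus J|\le r$ for every $S$ with $|S|\le s$ that satisfies (A1) and, for some $\delta_j\in[0,\nu]$ and all $B$ with $|B|\le k$,
\[
|Q[B]-P_0[B]|\le\frac1W\ \ \text{if }B\subseteq S^c,\qquad
\Big|P_0[B]-\prod_{j\in B}\delta_j\Big|\le\frac1W\ \ \text{if }B\subseteq S .
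\]
\end{thm}

Random Intersection Trees can then be run on $J$ at a cost that does not depend on $p$. The instances in Theorem~\ref{thm:sq}(b) satisfy these hypotheses, so the threshold is sharp here as well.

\section{Numerical examples}\label{sec:examples}

The figures in this section are evaluations of the bounds, not timings.

\subsection{A pattern of prevalence one per cent}
Take $\theta=0.01$ and $\nu=1/2$, so that $\tau\approx6.64$. The results of \citet{BGP} quoted above give the following values.
\begin{center}
\begin{tabular}{l|cccccc}
order $k$ & 2&3&4&5&6&7\\\hline
variables missed, at most & 99&50&13&10&8&6\\
exponent of the running time, at most & 1.59&2.59&3.17&4.17&4.75&5.75
\end{tabular}
\end{center}
No bounded list can guarantee fewer than 6, because $2^{-6}>\theta$.

Now let $\theta_S=0.01$, and suppose that under $Q'$ the variables of $S$ are independent with frequency $49/99$. Each then has frequency $1/2$ in class~1, so none has a marginal effect against a uniform class~0. The noise under $Q'$ remains arbitrary. For $C\subseteq S$ with $|C|\ge7$ we have $\theta_S/P[C]>0.57$. Corollary~\ref{cor:exact} therefore recovers $S$ exactly, with exponent $3.17$ if $|S|\ge20$ and with exponent $1.59$ if $|S|\ge106$.

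\subsection{Noisy parity}
Let $X$ be uniform, and let $Y$ agree with probability $(1+\rho)/2$ with the indicator that an even number of the $k$ variables in $S$ are absent. Then $P[S]=(1+\rho)2^{-k}$, while $P[C]=2^{-|C|}$ for proper subsets $C$. Corollary~\ref{cor:exact} applies at order $k$ for every fixed $\rho>0$. For even $k$ our exponent equals the value $\omega k/3$ of \citet{Valiant} and \citet{KKK}. Any improvement of the exponent in Theorem~\ref{thm:main} for even $k$ would therefore improve on their algorithms for sparse parity with noise.

\section{Discussion}\label{sec:discussion}

Random Intersection Trees showed that the exponent of interaction search need not depend on the length of the pattern. We have shown that, for weakly dependent noise, it need not depend on the prevalence either, apart from the cost of finding a bounded number of remaining variables. For independent noise, the query complexity of finding those variables is given exactly by the extremal problem $M_k(t)$.

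The results have limits. They do not solve \eqref{eq:goal} for arbitrary data. The lower bound concerns statistical queries. Algorithms that handle individual observations can beat it by polynomial factors, as both Random Intersection Trees and our fast search do, and we have not shown that $\omega_k$ is the best exponent for running time. When $\tau<\omega_k$, Random Intersection Trees remain faster. Finally, the trees in Algorithm~\ref{alg} have bounded but very large size, so we do not propose it as a practical method in this form. Theorem~\ref{thm:screen} avoids the branching when class~0 can serve as a reference, and it would be useful to do the same under (A3$'$).

\section{Appendix}

We write $K(R)=\sum_xQ(x)\log\{Q(x)/R(x)\}$ and $v=\nu(1-\nu)$. Let $\pi$ be the law of independent Bernoulli$(\nu)$ variables. The functions $\chi_A=\prod_{j\in A}(\ind_{\{j\in X\}}-\nu)/\sqrt v$ form an orthonormal basis of $L^2(\pi)$. Note that $M_k(t)$ is non-increasing in $t$. We begin with four lemmas, of which the first is standard.

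\begin{lem}\label{lem:ent}
Suppose $K(R)<\infty$.
\begin{itemize}
\item[(i)] Let $0\le g\le1$, $\sigma=\pm1$ and $R'\propto Re^{\sigma\lambda g}$. If $\sigma(\E_Qg-\E_Rg)\ge\lambda>0$, then $K(R')\le K(R)-\lambda^2/2$.
\item[(ii)] If $Q(E)=1$, then $R(E)\ge e^{-K(R)}$.
\item[(iii)] If $K(R)\le\log(1/\theta)$ and $Q(E)\ge a>0$, then $R(E)\ge(\theta/2)^{1/a}$.
\end{itemize}
\end{lem}
\begin{proof}
By Hoeffding's lemma,
\[
K(R')-K(R)=-\sigma\lambda\E_Qg+\log\E_Re^{\sigma\lambda g}\le-\sigma\lambda(\E_Qg-\E_Rg)+\lambda^2/8,
\]
which gives (i). By the data processing inequality, $K(R)$ is at least the relative entropy between Bernoulli laws with means $Q(E)$ and $R(E)$. This equals $\log\{1/R(E)\}$ when $Q(E)=1$, and is always at least $Q(E)\log\{1/R(E)\}-\log2$. Parts (ii) and (iii) follow.
\end{proof}

The next lemma uses the mixing argument of \citet{AGM}.

\begin{lem}\label{lem:robust}
Let $T$ be a set of $t\ge1$ variables and let $\delta_j\in[0,\nu]$. If $|R[B]-\prod_{j\in B}\delta_j|\le\beta$ for all $B\subseteq T$ with $|B|\le k$, then
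\[
R[T]\le\{1+\beta(2t/v)^k\}M_k(t).
\]
\end{lem}
\begin{proof}
Restrict to $T$. Switch on each variable $j$ independently with probability $(\nu-\delta_j)/(1-\delta_j)$. This takes the product law with frequencies $\delta_j$ to $\pi$, and takes $R$ to a law $R'$ with $R'[T]\ge R[T]$. If $U$ is the random set switched on, then $R'[B]=\E R[B\setminus U]$. Hence $|R'[B]-\pi[B]|\le\beta$ for $|B|\le k$.

For $1\le|A|\le k$ put $c_A=\E_{R'}\chi_A$. Expanding $\chi_A$ gives $|c_A|\le2^kv^{-k/2}\beta$, and also $|\chi_A|\le v^{-k/2}$. The measure
\[
R'+\sum_{1\le|A|\le k}\big(|c_A|v^{-k/2}-c_A\chi_A\big)\pi
\]
therefore dominates $R'$. It integrates each $\chi_A$ with $1\le|A|\le k$ to zero. There are at most $t^k$ terms in the sum, so its mass is at most $1+\beta(2t/v)^k$. After normalisation it is a $k$-wise independent law with frequencies $\nu$, which gives $T$ prevalence at most $M_k(t)$.
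\end{proof}

The following is the correlation search of \citet{Valiant}, \citet{KKK} and \citet{Alman}. We include a proof because we need a form with no bound on the number of large entries.

\begin{lem}\label{lem:flag}
Fix $\eta_0\in(0,1/2]$ and $\epsilon_0\in(0,1/10]$, and put $\zeta=\eta_0^{4/\epsilon_0}$. Let
\[
c_{ij}=\sum_{u=1}^nw_ua_i(u)b_j(u),\qquad 1\le i,j\le N,
\]
where $w$ is a probability vector and the values $a_i(u),b_j(u)\in[-1,1]$ are available in constant time. Divide the rows and the columns into consecutive groups of size $m=\lceil N^{1/3}\rceil$, the last possibly smaller, and call a pair of groups a block. In time $O(n+N^{2\omega/3+6\epsilon_0})$ one can flag blocks so that, with probability $1-O(N^{-3})$, every block with an entry $|c_{ij}|\ge\eta_0$ is flagged, and every flagged block has an entry $|c_{ij}|\ge\zeta$. The constant in the running time is polynomial in $1/\eta_0$.
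\end{lem}
\begin{proof}
If $N<\eta_0^{-2/\epsilon_0}$, or $N$ is below a constant depending on $\epsilon_0$, compute all entries. Otherwise let $h=\lfloor\epsilon_0\log N/\{2\log(1/\eta_0)\}\rfloor\ge1$. Then $\eta_0^{2h}\ge N^{-\epsilon_0}$ and $\zeta^h\le1/N$. Put $d=\lceil mN^{2\epsilon_0}\rceil$, $H=10\log N$ and $\rho=\sqrt{2H/d}$.

Draw $d$ independent $h$-tuples of independent indices from $w$. Let $A_i\in[-1,1]^d$ hold the products of $a_i$ over these tuples, and define $B_j$ from $b_j$ in the same way. Then $G_{ij}=\langle A_i,B_j\rangle/d$ has mean $c_{ij}^h$. By Hoeffding's inequality, $|G_{ij}-c_{ij}^h|\le\rho$ for all $i,j$, except with probability $2N^2e^{-H}$. Condition on this event.

Draw independent uniform signs $\sigma_i,\sigma_j'$. For each block let $F=\sum\sigma_i\sigma_j'G_{ij}^2$, summed over its entries, and flag the block if $|F|\ge N^{-\epsilon_0}/4$. Repeat $\lceil20\log N\rceil$ times with new signs.

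Suppose a block has an entry $|c_{ij}|\ge\eta_0$. Then $G_{ij}^2\ge(N^{-\epsilon_0/2}-\rho)^2\ge N^{-\epsilon_0}/4$. With the other signs fixed, the average of $\sigma_i\sigma_j'F$ over the four values of $(\sigma_i,\sigma_j')$ is $G_{ij}^2$. So each repetition flags the block with probability at least $1/4$.

Suppose instead that all its entries are below $\zeta$ in absolute value. Then every $G_{ij}^2$ in the block is at most $4\rho^2$. Apply Hoeffding's inequality first to each sum over $j$ and then to the sum over $i$. Except with probability $2(m+1)e^{-H}$,
\[
|F|\le4\rho^2\cdot2mH\le16H^2N^{-2\epsilon_0}<N^{-\epsilon_0}/4 .
\]
A union bound over blocks and repetitions gives the stated probability.

For the running time, forming the $A_i$ and $B_j$ costs $O(n+Ndh)$. For each row group form $U=\sum\sigma_iA_iA_i^T$, and for each column group form $V=\sum\sigma_j'B_jB_j^T$. Each is the product of a $d\times m$ and an $m\times d$ matrix, so together they cost $O(N^{2/3+\omega/3+5\epsilon_0})$. Now $F=\langle U,V\rangle/d^2$. All values of $F$ thus come from one matrix product with outer dimensions $O(N^{2/3})$ and inner dimension $d^2=O(N^{2/3+4\epsilon_0})$, which costs $O(N^{2\omega/3+5\epsilon_0})$. As $\omega\ge2$, the bound follows.
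\end{proof}

\begin{lem}\label{lem:search}
Let $f(B)=\sum_uc_u\prod_{j\in B}z_{uj}$, where the sum has $O(n)$ terms, $\sum_u|c_u|=2$, $z_{uj}\in[0,1]$, and $j$ ranges over at most $p$ variables. Let $\eta,\epsilon\in(0,1)$. Each of the following can be done with error probability $O(1/p)$.
\begin{itemize}
\item[(a)] For $\zeta=(\eta/2)^{40k/\epsilon}$, in time $O(np^{\omega_k+\epsilon})$: either find $B$ with $1\le|B|\le k$ and $|f(B)|\ge\zeta$, or report that $|f(B)|<\eta$ for all such $B$.
\item[(b)] For $\zeta=(\eta/2)^{400}$ and fixed $\Delta$, in time $O(np^{5/3}\log p)$: either find $\Delta+1$ pairs with a common variable and $|f|\ge\zeta$, or report that the graph of pairs with $|f|\ge\eta$ has maximum degree at most $\Delta$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Singletons are checked directly. For each $\ell=2,\ldots,k$, colour the variables at random with $\ell$ colours. A given $\ell$-set receives all the colours with probability at least $e^{-\ell}$, so $O(\log p)$ colourings suffice.

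Index rows by choices of one variable from each of the first $\lfloor\ell/2\rfloor$ colours, and columns by choices from the next $\lfloor\ell/2\rfloor$. If $\ell$ is odd, loop over the variable of the last colour and adjoin it to every row. Padded with zeros, the matrix of values $f(B)/2$ has the form in Lemma~\ref{lem:flag}, with $N=p^{\lfloor\ell/2\rfloor}$, $w_u=|c_u|/2$ and the sign of $c_u$ absorbed into $a_i(u)$. Apply that lemma with $\eta_0=\eta/2$ and $\epsilon_0=\epsilon/(10k)$. If some block is flagged, evaluate one such block exactly, in time $O(nN^{2/3})$, and return a set with $|f(B)|\ge\zeta$. If no set is found, make the report. As $\omega_\ell\le\omega_k$, the time bound follows.

(b) Use the $\lceil\log_2p\rceil$ bipartitions given by the binary digits of the indices. Every pair is split by at least one of them. For each, apply Lemma~\ref{lem:flag} with $N=p$, $\eta_0=\eta/2$ and $\epsilon_0=1/100$; note that $2\omega/3+6\epsilon_0<5/3$. Evaluate the flagged blocks one at a time, recording the pairs with $|f|\ge\zeta$. Stop as soon as some variable lies in $\Delta+1$ recorded pairs.

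Within one bipartition, distinct flagged blocks yield distinct pairs. So at most $\Delta p/2+1$ blocks are evaluated, each in time $O(np^{2/3})$. If the procedure never stops early, every pair with $|f|\ge\eta$ has been recorded, and the report is correct.
\end{proof}

Both $f=d_R$ and $f(B)=R[B]-P_0[B]$ have the required form. For $d_R$, use the observations with their weights under $R$, and one further term with $c_u=-1$ and $z_{uj}=R[j]$.

\paragraph{Proof of Theorem~\ref{thm:main}}
As $M_k(t)$ is non-increasing and non-negative, there is $t_0\ge1$ with $M_k(t_0)\le M_k(t)+\epsilon/4$ for all $t\ge t_0$. Choose $\eta>0$ with
\begin{equation}\label{eq:eta}
\eta\le\frac{1-\nu}{4},\qquad \eta<\Big(\frac\theta2\Big)^{2/(1-\nu)},\qquad (k+1)\eta\Big(\frac{2t_0}{v}\Big)^k\le\frac\epsilon4 .
\end{equation}
Take $\zeta$ from Lemma~\ref{lem:search}(a), and set
\[
\xi=\frac\zeta2,\qquad\lambda=\frac{\zeta}{2k+2},\qquad D=\Big\lfloor\frac{2\log(1/\theta)}{\lambda^2}\Big\rfloor+1,\qquad m_{\max}=\lceil2/\epsilon\rceil .
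\]

To search $R$, first look for a singleton witness. If there is none, let $C'=\{j:R[j]>1-\zeta\}$. Every other variable has $R[j]<\nu+\zeta$. Applying Lemma~\ref{lem:search}(a) to $d_R$ on these other variables either gives a witness or shows that $C'$ settles $R$.

A node has at most $2k+2$ children, so the numbers of searches and of returned sets are bounded in terms of $k$, $D$ and $m_{\max}$. This proves the bounds on time and list size. With probability $1-O(1/p)$ all the searches are correct. We assume this from now on, and fix $S$ and $Q$.

\emph{Step 1: every witness gives progress.} We claim that for any witness $B$ there is $A\in\{B\}\cup\{\{j\}:j\in B\}$ with $|Q[A]-R[A]|\ge\lambda$. If $B$ contains some $j\in S$, then $Q[j]-R[j]\ge\zeta$. If $B=\{j\}$ with $j\notin S$, then (A2) gives $R[j]-Q[j]\ge\zeta-\xi\ge\lambda$. Otherwise $B\subseteq S^c$ and $|B|\ge2$. By (A3),
\begin{equation}\label{eq:progress}
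\frac\zeta2\le|d_R(B)-d_Q(B)|\le|R[B]-Q[B]|+\sum_{j\in B}|R[j]-Q[j]| .
\end{equation}
The right-hand side has at most $k+1$ terms, so one of them is at least $\lambda$. This proves the claim. By Lemma~\ref{lem:ent}(i), some child $R'$ has $K(R')\le K(R)-\lambda^2/2$.

\emph{Step 2: one branch is settled.} Let $C\subseteq S$. Then $P[C]\ge\theta_S\ge\theta$. The root $R=P(\,\cdot\mid C\subseteq X)$ satisfies $Q\le(P[C]/\theta_S)R$, so
\begin{equation}\label{eq:K}
K(R)\le\log(P[C]/\theta_S)\le\log(1/\theta).
\end{equation}
Follow the children given by Step~1. Since $K\ge0$ and $D\lambda^2/2>\log(1/\theta)$, this path cannot reach depth $D$. It therefore ends at a node whose distribution $R$ still satisfies \eqref{eq:K} and is settled by some returned set $C'$.

\emph{Step 3: the settling set.} Every $j\in C$ has $R[j]=1$, so $C\subseteq C'$. For $j\notin S$ we have $Q(j\notin X)\ge1-\nu-\xi\ge(1-\nu)/2$. Lemma~\ref{lem:ent}(iii) and \eqref{eq:eta} give $R(j\notin X)>\eta$, so $j\notin C'$. Thus $C\subseteq C'\subseteq S$. We next show that
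\begin{equation}\label{eq:round}
\frac{\theta_S}{P[C]}\le M_k(|S\setminus C'|)+\frac\epsilon2 .
\end{equation}
This is trivial if $C'=S$. Otherwise take $T\subseteq S\setminus C'$ of size $\min(|S\setminus C'|,t_0)$, and put $\delta_j=\min(R[j],\nu)$. As $C'$ settles $R$, Lemma~\ref{lem:robust} applies with $\beta=(k+1)\eta$. Since $Q[T]=1$, Lemma~\ref{lem:ent}(ii), \eqref{eq:K} and \eqref{eq:eta} give
\[
\frac{\theta_S}{P[C]}\le R[T]\le M_k(|T|)+\frac\epsilon4\le M_k(|S\setminus C'|)+\frac\epsilon2 .
\]

\emph{Step 4: the rounds.} Starting from $C_0=\emptyset$, Steps 2 and 3 give sets $C_m\in\mathcal L_m$ with $C_0\subseteq C_1\subseteq\cdots\subseteq S$. Each pair $(C_{m-1},C_m)$ satisfies \eqref{eq:round}. The numbers $a_m=\theta_S/P[C_m]$ are non-decreasing and lie in $(0,1]$. Hence $a_m-a_{m-1}\le\epsilon/2$ for some $1\le m\le m_{\max}$. For this $m$,
\[
M_k(|S\setminus C_m|)\ge a_{m-1}-\epsilon/2\ge a_m-\epsilon,
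\]
which is \eqref{eq:main}. \qed

\paragraph{Proof of Corollaries~\ref{cor:miss} and~\ref{cor:exact}}
By \eqref{eq:main}, $M_k(|S\setminus C|)\ge\theta-\epsilon>M_k(r_k+1)$. Monotonicity gives $|S\setminus C|\le r_k$. If $C\ne S$, then \eqref{eq:exact} with $\gamma>\epsilon$ contradicts \eqref{eq:main}. \qed

\paragraph{Proof of Theorem~\ref{thm:sq}}
The order $k$ exists because $M_{r+1}(r+1)=\nu^{r+1}<\theta$.

(a) We have $r_k\le r$, so it suffices to run Algorithm~\ref{alg} with queries and apply Corollary~\ref{cor:miss}. Take the tolerance below $\theta/4$, and discard roots whose estimated prevalence is below $3\theta/4$. No subset of $S$ is discarded, and every remaining root has $P[C]\ge\theta/2$. At each node, $R[B]$ is then a ratio of expectations under $P$ of two known bounded functions, with denominator at least $\theta e^{-\lambda D}/2$. So $O(p^k)$ queries of constant tolerance determine every $R[j]$, and every $d_R(B)$ with $|B|\le k$, to within $\eta/4$.

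If some estimated frequency lies in $(\nu+\eta/2,\,1-\eta/2)$, that variable is a witness. Otherwise let $C'$ be the set of variables with estimated frequency at least $1-\eta/2$. Any $B$ disjoint from $C'$ with estimated $|d_R(B)|\ge\eta/2$ is a witness. If there is none, $C'$ settles $R$. This is a valid search, and Steps 1--4 above apply unchanged.

(b) We use the Fourier argument of \citet{BFJKMR}; see \citet{FGRVX} for a related bound on planted bicliques. By minimality of $k$, we have $M_{k-1}(t)\ge\theta$. Fix a law on $t$ variables attaining this maximum. For a $t$-set $S$, let $P_S$ give the variables of $S$ this law, and let all other variables be independent Bernoulli$(\nu)$. Class~0 has law $\pi$. Then $P_S(\,\cdot\mid S\subseteq X)$ satisfies (A1)--(A3) with $\xi=0$.

By $(k-1)$-wise independence,
\[
\frac{P_S}{\pi}=1+\sum_{A\subseteq S,\,|A|\ge k}c_A\chi_A,\qquad\text{with}\qquad\sum_A c_A^2\le\Gamma:=\min(\nu,1-\nu)^{-t}.
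\]
Let $f=\sum_A\hat f(A)\chi_A$ with $|f|\le1$. The Cauchy--Schwarz inequality gives
\[
(\E_{P_S}f-\E_\pi f)^2\le\Gamma\sum_{A\subseteq S,\,|A|\ge k}\hat f(A)^2 .
\]
Draw $S$ uniformly. A set $A$ with $|A|\ge k$ lies in $S$ with probability at most $(t/p)^k$. By Parseval's identity and Markov's inequality, $|\E_{P_S}f-\E_\pi f|>\alpha$ with probability at most $\Gamma(t/p)^k/\alpha^2$.

Let the oracle answer with $\E_\pi f$ whenever this is legal. Fix the random choices of the algorithm, and consider the run in which every answer is $\E_\pi f$. Its queries and its list do not depend on $S$. The actual run differs from it with probability at most $q\Gamma(t/p)^k/\alpha^2$. Success requires a non-empty subset of $S$ in the list, and a fixed list of $L$ sets contains one with probability at most $Lt/p$. Averaging over the algorithm's random choices gives the bound on average over $S$, and hence for some $S$. \qed

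\paragraph{Proof of Proposition~\ref{prop}}
Take one observation for each $x\in\mathbb F_2^m$. For each non-zero $a\in\mathbb F_2^m$, take $b$ copies of a variable that is active when $\langle a,x\rangle=0$. Thus $p=b(2^m-1)$.

For a subspace $V$ of dimension $\tau$, let $S_V$ consist of all copies of its non-zero elements. The observations containing $S_V$ form $V^\perp$, so its prevalence is $2^{-\tau}$. For $a\notin V$, the form $\langle a,\cdot\rangle$ vanishes on exactly half of $V^\perp$. There are at least $2^{\tau(m-\tau)}\ge\{p/(b2^\tau)\}^\tau$ such subspaces. As $b>r$, deleting $r$ variables from $S_V$ leaves a copy of every non-zero element of $V$, so the remainder determines $V$. \qed

\paragraph{Proof of Theorem~\ref{thm:weak}}
Take $k=2$ and $0<\epsilon<\theta-M_2(r_2+1)$. Choose the constants as for Theorem~\ref{thm:main}, but with $\zeta$ from Lemma~\ref{lem:search}(b). None of them depends on $\Delta$. Grow a single tree from $P$. At a node with no singleton witness, define $C'$ as before and apply Lemma~\ref{lem:search}(b) to $d_R$ outside $C'$. If it returns $\Delta+1$ pairs, create the children for all of them. Otherwise output $C'$.

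Among $\Delta+1$ pairs with a common variable, (A3$'$) ensures that one either meets $S$ or has $|d_Q|\le\xi$. Step~1 applies to that pair. Step~2 and the first part of Step~3 then give a terminal node with $K(R)\le\log(1/\theta)$ and $C'\subseteq S$.

At this node, the pairs outside $C'$ with $|d_R|\ge\eta$ form a graph of maximum degree at most $\Delta$. This graph can be coloured with $\Delta+1$ colours. If $|S\setminus C'|>(\Delta+1)r_2$, then $S\setminus C'$ contains $r_2+1$ variables with no edge among them. The argument for \eqref{eq:round}, applied to these variables, gives $\theta\le M_2(r_2+1)+\epsilon/2$. This contradicts the choice of $\epsilon$. \qed

\paragraph{Proof of Theorem~\ref{thm:cont}}
Choose an integer $t$ and $\eta>0$ with $(1/t+4\eta)/\gamma^2<(\theta/2)^{2/\gamma}$. Take $\zeta$ from Lemma~\ref{lem:search}(b), and set $\xi=\zeta/2$, $\lambda=\zeta/6$ and $D$ as before. Replace $\ind_{\{A\subseteq x\}}$ by $\prod_{j\in A}x_j$ in the definition of $R[A]$ and in \eqref{eq:tilt}. Then $d_R(\{j,l\})$ is a covariance. Grow one tree from $P$, using only the search of Lemma~\ref{lem:search}(b), applied to all variables. Output the mean vector of $R$ whenever no star is found.

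One pair in each star has $|d_Q|\le\xi$, so \eqref{eq:progress} holds for it. As in Step~2, some terminal node has $K(R)\le\log(1/\theta)$. Suppose that at this node $Q[j]-R[j]>\gamma$ for $t(\Delta+1)$ variables. By the colouring argument, $t$ of them have pairwise covariances below $\eta$ in absolute value under $R$. Let $Z$ be the average of $X_j-R[j]$ over these $t$ variables. Since $Z\le1$ and $\E_QZ>\gamma$, we have $Q(Z>\gamma/2)\ge\gamma/2$. But Chebyshev's inequality gives
\[
R(Z>\gamma/2)\le\frac{4\{1/(4t)+\eta\}}{\gamma^2}<\Big(\frac\theta2\Big)^{2/\gamma},
\]
contradicting Lemma~\ref{lem:ent}(iii). The same argument applies to deviations below $-\gamma$. \qed

\paragraph{Proof of Theorem~\ref{thm:screen}}
Put $\eta=(\gamma/2)\{2(r+1)/v\}^{-k}$ and take $\zeta$ from Lemma~\ref{lem:search}(a). Set $\lambda=\zeta/2$ and $D=\lfloor2\lambda^{-2}\log(1/\theta)\rfloor+1$. We will take $W\ge\max\{1/\lambda,(s+1)kD\}$.

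Make $s+1$ runs. Each starts from $R=P$ and repeats the following step at most $D$ times. Apply Lemma~\ref{lem:search}(a) to $f(B)=R[B]-P_0[B]$, using only variables that were not recorded in \emph{earlier} runs. If no set is found, end the run. If $B$ is found, record its variables and replace $R$ by $R_{B,\sigma}$, where $\sigma$ is the sign of $P_0[B]-R[B]$. Finally, return the set $J$ of all recorded variables.

Clearly $|J|\le(s+1)kD$. A search can err only by wrongly reporting that there is no set. Repeating each search $O(\log\{(s+1)D\})$ times therefore makes the total error probability $O(1/p)$. The running time has the stated form for a suitable polynomial $W$.

Different runs record disjoint sets, so some run records no variable of $S$. At each tilt in that run,
\[
\sigma(Q[B]-R[B])\ge\zeta-1/W\ge\lambda .
\]
By Lemma~\ref{lem:ent}(i), the run makes fewer than $D$ tilts. It therefore ends with a search that finds nothing, at a distribution $R$ with $K(R)\le\log(1/\theta)$.

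Suppose $S\setminus J$ contains a set $T$ of $r+1$ variables. Then $|R[B]-\prod_{j\in B}\delta_j|\le\eta+1/W\le2\eta$ for all $B\subseteq T$ with $|B|\le k$. Lemmas~\ref{lem:ent}(ii) and~\ref{lem:robust} give
\[
\theta\le R[T]\le(1+\gamma)M_k(r+1)<\theta,
\]
a contradiction. \qed

\end{document}
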